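# Normalization With Unknown Gene Variances in the Two-Way Semi-Linear Model: A Sharp Threshold at Three Residual Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Genes on a microarray are measured with very different precision. If their variances were known, normalization would weight each gene by its inverse variance, but a few arrays cannot estimate these weights consistently. We determine when this matters in the two-way semi-linear model (TW-SLM), with independent genes and a fixed number of arrays. Our loss sums, over genes, the squared error of the fit after removal of the gene effect, measured in units of the gene's own noise level and truncated at one. For the direct comparison design with at least four arrays, we construct an estimator whose risk on any $p$-dimensional linear space of curves is $O(p)$, the order attained with known weights. The errors need only be exchangeable within each gene, given the intensities. There is no logarithmic factor, and no condition on moments, symmetry, the spread of the noise levels, the intensities or $p$. For Hölder curves, uniform intensities and normal errors, a penalized version attains the known-variance minimax rate for every nondegenerate configuration of the variances. Four arrays are also necessary. For normal errors, $J$ genes and piecewise polynomial curves with $K$ equally populated pieces, the minimax risk is of order $K$ with four or more arrays, $K\log(eJ/K)$ with three, and, up to a logarithm, $K^{3/4}J^{1/4}$ with two. The estimator solves a nonconvex problem, and no fast algorithm is claimed.

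KEY WORDS: exchangeability; heteroscedasticity; incidental parameters; microarray; minimax risk; oracle inequality; robust estimation; weighted least squares.

## 1. Introduction

A microarray experiment measures thousands of genes on a handful of slides, and each slide adds its own intensity-dependent distortion. Huang, Wang and Zhang (2005), hereafter HWZ, proposed the TW-SLM to estimate these distortions jointly with the gene effects. Fan, Peng and Huang (2005) studied a related in-slide model.

The estimator of HWZ is unweighted least squares, and their rate involves the largest error variance in the experiment. They also discuss a model with one variance per gene, and note that many estimated variances will then be small by accident. They end by asking about robust estimation. Later work replaced least squares by least absolute deviations (Ma et al. 2006) or modeled the variance as a smooth function of intensity (Fan, Feng and Niu 2010).

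Behind these proposals is a question about what is possible. Can one normalize as accurately as if the noise level of every gene were known, without any model for those levels?

Questions of this kind go back to Neyman and Scott (1948). Fuller and Rao (1978) and Carroll and Cline (1988) gave asymptotic theory for weights estimated from a few replicates, in regressions of fixed dimension. Unrestricted variances have been studied mainly for a common mean (Chierichetti et al. 2014; Liang and Yuan 2020; Pensia, Jog and Loh 2022). The closest result is that of Compton and Valiant (2024). They estimate the common mean of spherical normal vectors, already in dimension two, with essentially the known-variance accuracy up to logarithmic factors.

We show that the answer in the TW-SLM depends on the number $r$ of residual degrees of freedom per gene. Suppose that $r\ge3$ is fixed, that genes are independent, and that the residual vectors satisfy an isotropy condition. Then the known-variance order of risk, in a truncated weighted loss, is attainable for every linear space of curves and every set of intensities. In the direct comparison design, isotropy follows from exchangeability of the errors, so each gene may have its own skewed or heavy-tailed distribution. If $r\le2$, no estimator has this property, even for normal errors. We find the exact order of the price for $r=2$, and its order up to a logarithm for $r=1$.

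Section 2 describes the model and the loss, and Section 3 defines the estimator. Section 4 states the results and relates them to earlier work. Section 5 contains concluding remarks. Proofs are in the Appendix.

## 2. The TW-SLM with gene-specific noise

**2.1. The model** With $n$ arrays and $J$ genes, the TW-SLM is
$$y_{ij}=f_i(x_{ij})+z_i'\beta_j+\varepsilon_{ij},\qquad i\le n,\ j\le J. \tag{1}$$
Here $y_{ij}$ is a log-ratio, $x_{ij}$ is a log-intensity, $f_i$ is the normalization curve of array $i$, and $\beta_j\in\mathbb R^d$ is an unrestricted gene effect. The matrix $Z=(z_1,\dots,z_n)'$ has rank $d<n$. The direct comparison design has $d=1$ and $z_i=1$.

We collect the data by gene, in vectors $\mathbf y_j,\mathbf x_j,\boldsymbol\varepsilon_j\in\mathbb R^n$. For a tuple of curves $g=(g_1,\dots,g_n)$, write $g(\mathbf x_j)=(g_1(x_{1j}),\dots,g_n(x_{nj}))'$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $Z$. Its rank is $r=n-d$. Applying $\Pi$ removes the gene effect:
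$$Y_j\equiv\Pi\mathbf y_j=\mu_j(f)+e_j,\qquad \mu_j(g)=\Pi g(\mathbf x_j),\qquad e_j=\Pi\boldsymbol\varepsilon_j .$$
Let $S_j=|e_j|$, where $|\cdot|$ is the Euclidean norm. This is the realized noise level of gene $j$. It is not observed.

**2.2. Weighted least squares and the loss** We call (1) the *normal model* if, given the intensities, the $\varepsilon_{ij}$ are independent $N(0,\sigma_j^2)$. Suppose that $f$ lies in a linear space of dimension $p$. With known $\sigma_j$, the weighted least squares estimator $\tilde f$ satisfies
$$E\sum_j|\mu_j(\tilde f)-\mu_j(f)|^2/\sigma_j^2\le p \tag{2}$$
for every design and every $r\ge1$. This is our benchmark.

For scales $s=(s_1,\dots,s_J)$, define
$$L_s(g)=\sum_{j=1}^J\ell\Big(\frac{\mu_j(g)-\mu_j(f)}{s_j}\Big),\qquad \ell(v)=\min(1,|v|^2), \tag{3}$$
with $\ell(v/0)=1\{v\ne0\}$. These units suit significance analysis, where each gene is judged against its own noise. The truncation is needed when the variances are unknown: if one of two discordant genes is nearly exact, the data need not reveal which.

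Unweighted least squares can be very poor in this loss. With constant curves, $\sigma_2=\dots=\sigma_J=1$ and $\sigma_1\to\infty$, its risk is at least $J-1$ in the limit.

## 3. Normalization by triangle comparisons

Two candidates $g,g'$ and the observation $Y_j$ form a triangle. We compare the candidates through its three sides:
$$T(g,g')=\sum_{j=1}^J\frac{|Y_j-\mu_j(g)|^2-|Y_j-\mu_j(g')|^2}{|Y_j-\mu_j(g)|^2+|Y_j-\mu_j(g')|^2+|\mu_j(g)-\mu_j(g')|^2}, \tag{4}$$
with $0/0=0$. Positive values favor $g'$. Each summand is bounded by one and is free of scale.

Let $\{\mathcal S_m\}$ be a finite family of linear spaces of tuples of curves, which may depend on the intensities. Choose numbers $p_m\ge\max(1,\dim\mathcal S_m)$ with $\sum_me^{-p_m}\le1$. For $g\in\mathcal S_m$, put
$$\Upsilon(m,g)=\sup_{m',\,g'\in\mathcal S_{m'}}\{T(g,g')+\lambda p_m-\lambda p_{m'}\}, \tag{5}$$
where $\lambda$ is an absolute constant fixed in the proof of Theorem 1. The *triangle estimator* is any pair $(\hat m,\hat f)$ with $\Upsilon(\hat m,\hat f)\le\inf\Upsilon+1$. The criterion is semialgebraic, so a measurable choice exists. With a single space the penalty cancels, and there is no tuning parameter.

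A local expansion explains the role of $r$. Let $g'=f$, let $h=\mu_j(g)-\mu_j(f)$ be small, and let $e_j$ be isotropic given $S_j$. The conditional mean and variance of the $j$th summand are approximately
$$\Big(\frac12-\frac1r\Big)\frac{|h|^2}{S_j^2}\qquad\text{and}\qquad\frac1r\,\frac{|h|^2}{S_j^2}.$$
For $r\ge3$, every gene contributes a signal comparable to its variance, even if its residual is small by accident. The third side in (4) lets us extend this property to all $h$.

## 4. Theoretical results

We use three conditions. Except in Condition III and Theorem 3, all statements are conditional on the intensities.

**Condition I:** *The vectors $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_J$ are independent, $E(e_j\mid S_j)=0$, and $E(e_je_j'\mid S_j)\le S_j^2I_n/3$.*

These conditional moments always exist, because $|e_j|=S_j$. The distribution of $S_j$ is unrestricted.

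**Example 1.** In the direct comparison design, let $\varepsilon_{1j},\dots,\varepsilon_{nj}$ be exchangeable. Given $S_j$, the coordinates of $e_j$ are exchangeable and sum to zero. Hence $E(e_j\mid S_j)=0$ and, as in Lemma 3 of HWZ, $E(e_je_j'\mid S_j)=S_j^2\Pi/(n-1)$. For independent genes, Condition I therefore holds whenever $n\ge4$. For general $Z$, it holds in the normal model whenever $r\ge3$.

**Condition II:** *For some $a\ge1$ and scales $\sigma_j>0$, $P(S_j\le a\sigma_j)\ge1/2$ and $E(\sigma_j^2/S_j^2)\le a^2$ for all $j$.*

This condition ties $S_j$ to a nonrandom scale, and it does not compare different genes. It holds with $a^2=2r$ in the normal model with $r\ge3$. In the direct comparison design with $n\ge4$, it also holds if the $\varepsilon_{ij}/\sigma_j$ are i.i.d. with a fixed bounded density, since then $P(S_j\le s\sigma_j)\le(Cs)^{n-1}$. Cauchy and exponential errors are examples.

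**Condition III:** *The vectors $\mathbf x_j\in[0,1]^n$ are independent. Each has a density between $1/b$ and $b$ with respect to one product probability measure $\nu$. The scales $\sigma_j$ are nonrandom.*

Condition III allows intensities to be dependent across arrays. It is used only to separate the curves from the gene effects.

**4.1. Oracle inequalities** Our main result concerns the realized noise levels $S=(S_1,\dots,S_J)$.

**Theorem 1.** *Suppose Condition I holds. There is an absolute constant $C$ such that, for each $t\ge0$ and conditionally on $S$, with probability at least $1-e^{-t}$,*
$$L_S(\hat f)+p_{\hat m}\le C\Big[\inf_{m,\,g\in\mathcal S_m}\{L_S(g)+p_m\}+t\Big]. \tag{6}$$
*If the responses of at most $J_0$ genes are replaced by arbitrary values, chosen after seeing all the data, then (6) holds with $CJ_0$ added on the right.*

The theorem needs neither a bound on the dimension nor invertibility of an information operator. The next result replaces $S_j$ by nonrandom scales.

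**Theorem 2.** *Suppose Conditions I and II hold. Then, for an absolute constant $C$,*
$$E\{L_\sigma(\hat f)+p_{\hat m}\}\le Ca^4\inf_{m,\,g\in\mathcal S_m}\{L_\sigma(g)+p_m\}.$$
*If $f\in\mathcal S_m$, then $L_\sigma(\hat f)\le Ca^2(p_m+t)$ with probability at least $1-2e^{-t}$. This second statement uses only the first inequality of Condition II.*

For fixed $n$, this matches the order of (2). In the second statement one may take $a=1$ and let $\sigma_j$ be any positive number at least as large as the median of $S_j$, whatever the error distributions are.

The truncation is inactive when the weighted leverages are small. Let $f$ lie in a single space $\mathcal S$, and put $Q(g)=\sum_j|\mu_j(g)|^2/\sigma_j^2$. Suppose that $|\mu_j(g)|^2/\sigma_j^2\le\eta Q(g)$ for all $j$ and $g\in\mathcal S$. Then $L_\sigma(\hat f)\ge\min\{Q(\hat f-f),1/\eta\}$. So the second statement also bounds the untruncated loss $Q(\hat f-f)$ once $Ca^2(p_m+t)\eta<1$.

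**Example 2.** Let the curves be constants, so that (1) is a two-way analysis of variance. In the normal model, the $Y_j$ are spherical normal vectors in $r$ dimensions with a common mean $\mu$. Let $r\ge3$ and label the genes so that $\sigma_1\le\dots\le\sigma_J$. With probability at least $1-2e^{-t}$, Theorem 2 bounds $L_\sigma(\hat f)$ by $B=C_n(1+t)$. For any integer $k$ with $B<k\le J$, this forces $|\hat\mu-\mu|<\sigma_k$, and so
$$|\hat\mu-\mu|^2\le B\Big/\sum_{j\ge k}\sigma_j^{-2}.$$
This is the known-variance rate after a bounded number of genes is set aside.

**4.2. Convergence rates of the estimated curves** Let $\mathcal F(\alpha,H)$ consist of the tuples of curves on $[0,1]$ with
$$|f_i^{(k)}(x)-f_i^{(k)}(x')|\le H|x-x'|^{\alpha-k},\qquad k=\lceil\alpha\rceil-1.$$
For $K\le J$, let $\mathcal S_K$ consist of the tuples of splines of degree less than $q$ on $K$ equal intervals, and take $p_K=nqK$. Define
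$$R_\sigma=\min_{K\ge1}\Big\{K+\sum_j\ell(HK^{-\alpha}/\sigma_j)\Big\}.$$
In the direct comparison design, a constant can be moved from all curves to all gene effects. We therefore measure the full error of the curves by
$$L^*_\sigma(g)=\inf_{c\in\mathbb R}\sum_j\ell\big(\{g(\mathbf x_j)-f(\mathbf x_j)-c\mathbf 1\}/\sigma_j\big).$$

**Theorem 3.** *Consider the direct comparison design with $n\ge4$, and let $0<\alpha\le q$.*

(i) *Under Conditions I to III, $EL^*_\sigma(\hat f)\le CR_\sigma$ for all $f\in\mathcal F(\alpha,H)$. The constant depends only on $n,q,\alpha,a,b$.*

(ii) *Assume the normal model with independent uniform $\mathbf x_j$, and let $\sum_j\ell(H/\sigma_j)\ge1$. Then every estimator $\check f$, even one that knows $\sigma$ and all $\beta_j$, satisfies $\sup_{f\in\mathcal F(\alpha,H)}EL^*_\sigma(\check f)\ge c_\alpha R_\sigma$ with $c_\alpha>0$.*

Thus one estimator, which uses none of $\sigma$, $\alpha$ and $H$, attains the known-variance rate separately for each configuration in (ii). With total precision $W=\sum_j\sigma_j^{-2}$, we have $R_\sigma\le1+2(H^2W)^{1/(2\alpha+1)}$. For large $W$, the precision-weighted average error $L^*_\sigma/W$ is therefore $O_P(W^{-2\alpha/(2\alpha+1)})$. The harmonic mean of the variances takes the place that their maximum has in Theorem 3 of HWZ.

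There is also a consequence for gene effects. For $0<\delta\le1$, the normalized data of all but an expected $CR_\sigma/\delta^2$ genes lie within $\delta\sigma_j$ of their ideally normalized values, up to the common constant.

**4.3. The number of arrays** Let $\mathcal S$ be a linear space of dimension $p$, with $1\le p\le J$. In the normal model, define the minimax risk
$$\mathcal R=\inf_{\check f}\ \sup_{f\in\mathcal S,\ \beta,\ \sigma}EL_\sigma(\check f),$$
where $\check f$ ranges over all estimators and $\sigma$ over $(0,\infty)^J$.

**Theorem 4.** *The following bounds hold with positive constants depending only on $r$.*

(i) *For every design and every $\mathcal S$,*
$$\mathcal R\le C\begin{cases}p,&r\ge3,\\ p\log(eJ/p),&r=2,\\ J^{1/4}\{p\log(eJ/p)\}^{3/4},&r=1.\end{cases}$$

(ii) *Let $\Pi_{11}>0$. Suppose that $\mathcal S$ contains $(1_{I_k},0,\dots,0)$ for disjoint intervals $I_1,\dots,I_K$, each containing at least $\lfloor J/K\rfloor\ge1$ of the $x_{1j}$. Then*
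$$\mathcal R\ge c\begin{cases}K,&r\ge3,\\ K\log(eJ/K),&r=2,\\ K^{3/4}J^{1/4},&r=1.\end{cases}$$

For example, take piecewise polynomials of degree less than $q$, cut at the sample quantiles of untied intensities. Then $K\le p\le nqK$. For fixed $n$ and $q$ the bounds match when $r\ge2$, and they differ by a logarithmic factor when $r=1$. By (2), the price of not knowing the variances stays bounded as $J/K\to\infty$ if and only if $n\ge d+3$.

**4.4. Relationship to earlier work** The number three already appears in the estimating equation of Neyman and Scott (1948) and in Fuller and Rao (1978). There it reflects the fact that $E(1/\chi_r^2)$ is finite only for $r\ge3$. Theorem 4 shows that it is a threshold for all estimators.

Carroll and Cline (1988) found that estimated weights generally cause inconsistency under asymmetric errors. In Example 1 asymmetry is harmless, because removing the gene effect leaves a residual that is centered given its length.

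Compared with Compton and Valiant (2024), Theorems 1 and 2 cover regression spaces of any dimension, approximation error and non-normal noise, with no logarithmic factor. Theorem 4 shows that in dimension two a logarithm cannot be avoided in the loss (3). The exponent $1/4$ in dimension one is known for a common mean, from their paper and from Liang and Yuan (2020). Our lower bound for $r=1$ uses the two-variance construction of that literature.

The min–max form (5), with a bounded antisymmetric statistic and a penalty, is that of $\rho$-estimation (Baraud, Birgé and Sart 2017; Baraud and Birgé 2018). That method compares candidate densities, whereas (4) needs no candidate for any noise distribution. Lemma 2 below uses the leverage bound for uniform samples of Cohen et al. (2015), in a sampling argument in the manner of Clarkson and Shor (1989). Lemma 3 uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

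## 5. Discussion

With four arrays and exchangeable errors, no variance model is needed to normalize at the known-variance rate. The proofs of Theorems 1 and 2 use only that the means of independent vectors depend linearly on a parameter. They apply equally to linear panel regression with individual effects, four or more periods and exchangeable errors.

The results have limits. The constants are not optimized, and the comparison with (2) loses a factor that grows with $n$. Exchangeability excludes variances that differ among the arrays for one gene, as in the intensity-dependent variance model of HWZ. We do not know whether the logarithm for $r=1$ is needed. Finally, we have not shown that (6) can be attained in time polynomial in both $J$ and the dimension.

## References

1. Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. Ann. Statist., 46: 3767-3804.
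2. Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. Invent. Math., 207: 425-517.
3. Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. J. Statist. Plann. Inference, 233.
4. Carroll, R. J. and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. Biometrika, 75: 35-43.
5. Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. Proc. SODA.
6. Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 4: 387-421.
7. Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. Proc. ITCS.
8. Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. Proc. STOC.
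9. Fan, J., Feng, Y. and Niu, Y. S. (2010). Nonparametric estimation of genewise variance for microarray data. Ann. Statist., 38: 2723-2750.
10. Fan, J., Peng, H. and Huang, T. (2005). Semilinear high-dimensional model for normalization of microarray data: a theoretical analysis and partial consistency. J. Amer. Statist. Assoc., 100: 781-796.
11. Fuller, W. A. and Rao, J. N. K. (1978). Estimation for a linear regression model with unknown diagonal covariance matrix. Ann. Statist., 6: 1149-1158.
12. Huang, J., Wang, D. and Zhang, C.-H. (2005). A two-way semilinear model for normalization and analysis of cDNA microarray data. J. Amer. Statist. Assoc., 100: 814-829.
13. Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. Ann. Probab., 33: 1060-1077.
14. Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. Proc. COLT.
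15. Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. Proc. COLT.
16. Ma, S., Kosorok, M. R., Huang, J., Xie, H., Manzella, L. and Soares, M. B. (2006). Robust semiparametric microarray normalization and significance analysis. Biometrics, 62: 555-561.
17. Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. Inf. Inference, 11: 959-1036.
18. Schumaker, L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.
19. Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 133: 167-178.

## 6. Appendix

We prove two lemmas, then Theorems 1 and 2, and then Theorems 3 and 4. We often use $\ell(v+w)\le2\ell(v)+2\ell(w)$, and $\ell(av)\le a^2\ell(v)$ for $a\ge1$.

We also use Talagrand's inequality in the form of Klein and Rio (2005). Let $X$ be the supremum, over a countable index set, of a sum of independent centered processes bounded by 2. If the variance of the sum is at most $v$ at every index, then
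$$P(X\ge EX+x)\le\exp\{-cx^2/(v+EX+x)\}. \tag{7}$$

Define
$$\tau(e,h)=\frac{|e-h|^2-|e|^2}{|e-h|^2+|e|^2+|h|^2}=\frac{|h|^2-2e'h}{2Q},\qquad Q=|e|^2+|h|^2-e'h .$$
This function is bounded by one and is homogeneous of degree zero.

**Lemma 1.** (i) *With $R^2=|e|^2+|h|^2>0$,*
$$|\tau|\le\frac{3|h|}{R},\qquad \Big|\tau-\frac12\Big|\le\frac{2|e|}{R},\qquad|\nabla_h\tau|\le\frac8R,\qquad|\nabla_e\tau|\le\frac{12|h|}{R^2}.$$
(ii) *Let $e$ be a random unit vector with $Ee=0$ and $Eee'\le I/3$. Then, for all $h$ and all $|w|\le1/2$,*
$$E\tau(e-w,h)\ge\ell(h)/72-C|w|^2 .$$
(iii) *If $\zeta$ is standard normal in $\mathbb R^r$, with any $r\ge1$, then $E\tau(\zeta,h)\ge c_r\ell(h)$.*

**Proof.** We have $Q\ge R^2/2$, so $|\tau|\le\sqrt5|h|/R$. The rest of (i) follows from the identities
$$\tau-\frac12=-\frac{|e|^2+e'h}{2Q},\qquad\nabla_h\tau=\frac{h-e-\tau(2h-e)}{Q},\qquad\nabla_e\tau=-\frac{h+\tau(2e-h)}{Q}.$$

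For (ii), first let $w=0$. Put $X=e'h$ and $B=1+|h|^2$. Then $Q=B-X\ge1+|h|^2-|h|\ge3/4$, and
$$\frac1Q=\frac1B+\frac X{B^2}+\frac{X^2}{B^2Q},\qquad\text{so}\qquad E\frac1Q\le\frac1B+\frac{4|h|^2}{9B^2}.$$
Since $\tau=1-(1+|h|^2/2)/Q$ and $1+|h|^2/2\le B$,
$$E\tau(e,h)\ge\Big(\frac12-\frac49\Big)\frac{|h|^2}{B}\ge\frac{\ell(h)}{36}.$$
For general $w$, the segment from $e$ to $e-w$ stays at distance at least $1/2$ from zero. By (i),
$$|\tau(e-w,h)-\tau(e,h)|\le C|w|\ell(h)^{1/2}\le\ell(h)/72+C'|w|^2 .$$

For (iii), put $v=h/2-\zeta$. Then $\tau=v'h/(|v|^2+3|h|^2/4)$ is odd in $v$. The density of $v$ at the point $-v$ is $\exp(-v'h)$ times its density at $v$. Hence
$$E\tau=E\big[\tau\{1-\exp(-v'h)\};\ v'h>0\big].$$
The event $\{-\zeta'h\ge|h|,\ |\zeta|\le2\}$ has a positive probability that does not depend on $h\ne0$. On it, $v'h\ge|h|+|h|^2/2$ and $Q\le(2+|h|)^2$. Both factors in the expectation are then at least $c\min(1,|h|)$. The proof of Lemma 1 is complete.

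The next lemma is what removes the logarithm. For $u=(u_1,\dots,u_J)$, let $D(u)=\sum_j\ell(u_j)$. A ball for $D$ is not an ellipsoid, because a few coordinates can be huge. A union bound over their positions would cost a factor $\log J$. We instead draw a random set of genes that avoids them.

**Lemma 2.** *Let $V$ be a linear space of $J$-tuples of Euclidean vectors, with $\dim V\le p$ and $p\ge1$. Let $\xi_1,\dots,\xi_J$ be independent random functions with values in $[-1,1]$, with $\xi_j(0)=0$ and Lipschitz constants $\kappa_j$. Put $\bar\xi_j=\xi_j-E\xi_j$. Suppose that, for some $\Lambda,A\ge1$,*
$$E\kappa_j^2\le\Lambda,\qquad E\sup_{|v|>M}\bar\xi_j(v)\le A/M\quad\text{for all }M\ge1 .$$
*Then, for $0<\gamma\le1$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$\sum_j\bar\xi_j(u_j)\le\gamma D(u)+C_{A,\gamma}\Lambda(p+t)\qquad\text{for all }u\in V.$$

**Proof.** *Step 1: leverages.* Write $u_j=A_j\theta$ with $\theta\in\mathbb R^{\dim V}$. For a set $U$ of genes, define
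$$H_U=\sum_{j\in U}A_j'A_j,\qquad\eta_j(U)=\lim_{\delta\downarrow0}\operatorname{trace}\{A_j(H_U+\delta I)^{-1}A_j'\}\in[0,\infty].$$
Let $U\subset G$ contain each member of $G$ independently with probability $\rho$. We claim that
$$E\sum_{j\in G}\min\{1,\eta_j(U)\}\le2p/\rho. \tag{8}$$
By monotone convergence it suffices to treat a fixed $\delta>0$. Let $\nu_k$ be the eigenvalues of $A_j(H_{U\setminus\{j\}}+\delta I)^{-1}A_j'$. The Woodbury identity gives
$$\eta_j(U\cup\{j\})=\sum_k\frac{\nu_k}{1+\nu_k}\ge\frac12\min\Big(1,\sum_k\nu_k\Big)\ge\frac12\min\{1,\eta_j(U)\}.$$
Also $E\eta_j(U\cup\{j\})=\rho^{-1}E[\eta_j(U);j\in U]$ and $\sum_{j\in U}\eta_j(U)\le p$. This proves (8).

*Step 2: avoiding the large coordinates.* Set $M=16A/\gamma$ and $\rho=\rho_0/\Lambda$, where $\rho_0\le\{\gamma/(32M)\}^2$ is chosen below. For $k\ge128p/(\gamma\rho)$, consider the event
$$\Omega_k=\Big\{\sum_j\bar\xi_j(u_j)>\gamma k\ \text{ for some }u\in V\text{ with }D(u)\le k\Big\}.$$
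Call $U$ *regular* if $\sum_j\min\{1,\eta_j(U)\}\le2k$. Put $B_U=\{j:\eta_j(U)>1\}$ and $\omega_j=\sup_{|v|>M}\bar\xi_j(v)$, and define
$$X_1(U)=\sum_{j\in B_U}\omega_j,$$
$$X_2(U)=\sup\Big\{\sum_{j\notin B_U}\bar\xi_j(u_j):\ u\in V,\ D(u)\le k,\ \sum_{j\in U}|u_j|^2\le4\rho M^2k\Big\}.$$

Fix an outcome in $\Omega_k$ and a vector $u$ that witnesses it. Let $O=\{j:|u_j|>M\}$. Then $|O|\le k$ and $\sum_{j\notin O}|u_j|^2\le M^2k$.

Draw $U$ from all genes with inclusion probability $\rho$. It misses $O$ with probability at least $e^{-2\rho k}$. Given that it does, apply (8) with $G=O^c$, and Markov's inequality twice. With conditional probability at least $1/2$,
$$\sum_{j\in U}|u_j|^2\le4\rho M^2k,\qquad\sum_{j\notin O}\min\{1,\eta_j(U)\}\le8p/\rho\le\gamma k/16 .$$
Such a set $U$ is regular, and $|B_U\setminus O|\le\gamma k/16$. We have $\bar\xi_j(u_j)\le\omega_j$ for $j\in O$, and $\bar\xi_j(u_j)\le\omega_j+4$ for every $j$. Therefore $X_1(U)+X_2(U)>3\gamma k/4$. Fubini's theorem now gives
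$$P(\Omega_k)\le2e^{2\rho k}\max_{U\text{ regular}}P\{X_1(U)+X_2(U)>3\gamma k/4\}. \tag{9}$$

*Step 3: a fixed regular set.* Since $|B_U|\le2k$, we have $EX_1\le2kA/M=\gamma k/8$. Hoeffding's inequality gives $P(X_1>\gamma k/4)\le\exp(-c\gamma^2k)$.

For $X_2$, symmetrize with standard normal multipliers, and apply the Sudakov–Fernique inequality conditionally on the $\xi_j$. With independent standard normal vectors $\Gamma_j$,
$$EX_2\le\sqrt{2\pi}\,E\sup_{\theta'H_U\theta\le4\rho M^2k}\ \sum_{j\notin B_U}\kappa_j\Gamma_j'A_j\theta .$$
For $j\notin B_U$, $\eta_j(U)$ is finite, so $A_j$ vanishes on the kernel of $H_U$. The Cauchy–Schwarz inequality then yields
$$EX_2\le\sqrt{2\pi}\,(4\rho M^2k)^{1/2}\Big\{\Lambda\sum_{j\notin B_U}\eta_j(U)\Big\}^{1/2}\le8Mk\sqrt{\rho_0}\le\gamma k/4 .$$
Moreover, $\sum_jE\xi_j(u_j)^2\le\Lambda D(u)\le\Lambda k$ on the index set of $X_2$. The processes are continuous, so (7) applies and gives $P(X_2>\gamma k/2)\le\exp(-c\gamma^2k/\Lambda)$.

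The constant $c$ is absolute, so we may choose $\rho_0\le c\gamma^2/4$. Then (9) becomes
$$P(\Omega_k)\le4\exp\{-c\gamma^2k/(2\Lambda)\}.$$

*Step 4: all radii.* Take $k_0=C_{A,\gamma}\Lambda(p+t)$ with a large constant. Then $\sum_{i\ge0}P(\Omega_{2^ik_0})\le e^{-t}$. Outside these events, every $u\in V$ satisfies $\sum_j\bar\xi_j(u_j)\le\gamma\max\{k_0,2D(u)\}$. Replace $\gamma$ by $\gamma/2$. The proof of Lemma 2 is complete.

**Proof of Theorem 1.** We first record a consequence of antisymmetry. Suppose that, for some pair $(m^*,g^*)$ and some function $F\ge0$,
$$T(g,g^*)+\lambda p_m-\lambda p_{m^*}\ge F(m,g)-\Delta\qquad\text{for all }m\text{ and }g\in\mathcal S_m .$$
Then $\Upsilon(m^*,g^*)\le\Delta$ and $\Upsilon(\hat m,\hat f)\ge F(\hat m,\hat f)-\Delta$. Hence
$$F(\hat m,\hat f)\le2\Delta+1. \tag{10}$$

Condition on $S$; the $e_j$ remain independent. Choose $(m^*,g^*)$ attaining the infimum in (6) within a factor of two. Put $w_j=\mu_j(g^*)-\mu_j(f)$ and $h_j=\mu_j(g)-\mu_j(g^*)$. For the uncorrupted data,
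$$T(g,g^*)=\sum_j\tau(e_j-w_j,h_j).$$

There are three kinds of genes. At most $4L_S(g^*)$ genes have $|w_j|>S_j/2$, and each of their terms is at least $\ell(h_j/S_j)-2$. A gene with $S_j=0$ and $w_j=0$ contributes exactly $\ell(h_j/S_j)/2$.

For the remaining genes, set $u_j=h_j/S_j$ and $\xi_j(v)=-\tau((e_j-w_j)/S_j,v)$. The first argument has norm in $[1/2,3/2]$. By Lemma 1(i), the hypotheses of Lemma 2 hold with absolute $\Lambda$ and $A$. For $g\in\mathcal S_m$, the vector $u$ lies in a linear space of dimension at most $p_m+p_{m^*}$.

Apply Lemma 2 with $\gamma=1/144$ and with $t+p_m$ in place of $t$, and take a union bound over $m$. Bound the means by Lemma 1(ii). With probability at least $1-e^{-t}$, for all $m$ and $g\in\mathcal S_m$,
$$T(g,g^*)\ge\frac1{144}\sum_j\ell(h_j/S_j)-C_1\{L_S(g^*)+p_m+p_{m^*}+t\}.$$
Corruption of $J_0$ genes changes $T$ by at most $2J_0$.

Set $\lambda=C_1+1$ and apply (10) with $F=p_m+\sum_j\ell(h_j/S_j)/144$. Finally, use $L_S(g)\le2L_S(g^*)+2\sum_j\ell(h_j/S_j)$. The proof of Theorem 1 is complete.

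**Proof of Theorem 2.** Fix any nonrandom $m^*$ and $g^*\in\mathcal S_{m^*}$, and define $h_j$ as above. Apply Lemma 2 with
$$u_j=h_j/\sigma_j,\qquad\xi_j(v)=-1\{S_j\le a\sigma_j\}\ell(v),\qquad\gamma=1/4 .$$
These functions are 2-Lipschitz and are constant on $|v|\ge1$, so the hypotheses hold. With probability at least $1-e^{-t}$, for all $m$ and $g\in\mathcal S_m$,
$$\frac14\sum_j\ell(h_j/\sigma_j)\le\sum_j1\{S_j\le a\sigma_j\}\ell(h_j/\sigma_j)+C(p_m+p_{m^*}+t).$$
The sum on the right is at most $a^2\sum_j\ell(h_j/S_j)\le2a^2\{L_S(g)+L_S(g^*)\}$. Together with Theorem 1, this shows that, with probability at least $1-2e^{-t}$,
$$L_\sigma(\hat f)+p_{\hat m}\le Ca^2\{L_S(g^*)+L_\sigma(g^*)+p_{m^*}+t\}.$$
Taking $g^*=f$ gives the second statement. For the first, integrate over $t$, and note that $EL_S(g^*)\le a^2L_\sigma(g^*)$ by Jensen's inequality and Condition II. The proof of Theorem 2 is complete.

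We need one more lemma for Theorem 3.

**Lemma 3.** *Let the $\mathbf x_j$ be independent, and let $V$ be a nonrandom linear space of vector-valued functions with $\dim V\le p$ and $p\ge1$. Put $F(h)=\sum_j\ell(h(\mathbf x_j)/\sigma_j)$ and $\bar F(h)=EF(h)$. With probability at least $1-e^{-t}$, for all $h\in V$,*
$$\max\{F(h)-3\bar F(h),\ \bar F(h)-3F(h)\}\le C(p+t).$$

**Proof.** Write $F=\sum_j\ell_j$, and let $F'=\sum_j\ell_j'$ be computed from an independent copy of the intensities. By Jensen's inequality, the exponential moments of both suprema are at most those of $X=\sup_h(F-3F')$.

Exchange each $\mathbf x_j$ with its copy according to an independent random sign $\epsilon_j$. Then $X$ has the distribution of
$$\sup_h\sum_j\{2\epsilon_j(\ell_j-\ell_j')-(\ell_j+\ell_j')\}.$$
This is at most $2X_1+2X_2$, where each $X_i$ is distributed as $\sup_h\sum_j(\epsilon_j\ell_j-\ell_j/2)$. Lemma 2, applied given the intensities with $\xi_j=\epsilon_j\ell$, gives $P\{X_i>C(p+t)\}\le e^{-t}$. Thus $Ee^{cX}\le e^{Cp}$, and Markov's inequality finishes the argument. The proof of Lemma 3 is complete.

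**Proof of Theorem 3.** (i) The minimum defining $R_\sigma$ is attained at some $K^*\le J$. There is a nonrandom $g^*\in\mathcal S_{K^*}$ with $\max_i\|g_i^*-f_i\|_\infty\le CH(K^*)^{-\alpha}$ (Schumaker 1981). With $F$ as in Lemma 3, $F(g^*-f)\le CR_\sigma$. Put $\hat h=\hat f-g^*$. Theorem 2 gives
$$E\{F(\Pi\hat h)+p_{\hat K}\}\le CR_\sigma. \tag{11}$$

We claim that every tuple of curves $h$ admits a constant $c$ with
$$\bar F(h-c\mathbf 1)\le2(n+3)b^2\,\bar F(\Pi h). \tag{12}$$
Let $\phi(v)=\sum_j\ell(v/\sigma_j)$, and draw $x$ and $x'$ independently from $\nu$. Since $|h_i(x_i)-h_k(x_k)|\le\sqrt2\,|\Pi h(x)|$,
$$E\phi(h_i(x_i)-h_k(x_k))\le2b\bar F(\Pi h).$$
Take the random constant $c=h_1(x_1')$. For $i\ge2$, the same bound holds for $E\phi(h_i(x_i)-c)$, because $\nu$ is a product measure. For $i=1$, comparison with $h_2(x_2)$ gives four times that bound. Sum over $i$ and use the upper bound on the densities. This proves (12) on average over $c$, and hence for some $c$.

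Apply Lemma 3 to the spaces $\mathcal S_K+\mathcal S_{K^*}$ and to their images under $\Pi$, with a union bound over $K$. The spaces $\mathcal S_K+\mathcal S_{K^*}$ contain the constants. With (12) we obtain, with probability at least $1-2e^{-t}$,
$$\inf_cF(\hat h-c\mathbf 1)\le C\{F(\Pi\hat h)+p_{\hat K}+p_{K^*}+t\}.$$
Integrate over $t$, and use (11) and the bound on $F(g^*-f)$.

(ii) We use the two-point inequality. If nonnegative losses satisfy $L_0+L_1\ge\delta$ for every decision, then
$$E_0L_0+E_1L_1\ge\delta\int\min(dP_0,dP_1). \tag{13}$$
Since $L_\sigma^*\ge L_\sigma$, it suffices to bound the risk in $L_\sigma$.

Let $K$ be the largest integer with $\sum_j\ell(HK^{-\alpha}/\sigma_j)\ge K$. Then $K\ge1$ and $R_\sigma\le2(K+1)$. Fix a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. Put $\varphi_k(x)=\varphi(Kx-k+1)$.

Take $f_1=\sum_{k\le K}\theta_k\varphi_k$ and $f_2=\dots=f_n=0$. Let the $\theta_k$ be independent and uniform on $[-\epsilon,\epsilon]$, where $\epsilon=c_0HK^{-\alpha}$. For a small $c_0=c_0(\alpha)\le1$, all these tuples lie in $\mathcal F(\alpha,H)$.

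Condition on the intensities and on the coefficients other than $\theta_k$. Put $W_k=\sum_j\varphi_k(x_{1j})^2/\sigma_j^2$ and $\delta=\min(\epsilon,W_k^{-1/2})$. By Pinsker's inequality, the laws at $\theta_k$ and $\theta_k+\delta$ are within total variation distance $1/2$. The corresponding losses over the genes in the $k$th interval sum to at least $\delta^2W_k/4$, since $\Pi_{11}\ge1/2$.

Apply (13) and integrate over $\theta_k\in[-\epsilon,0]$. The conditional Bayes risk on this interval is at least $\min(1,\epsilon^2W_k)/32$. By independence of the genes,
$$E\min(1,\epsilon^2W_k)\ge1-\exp\Big\{-\sum_jE\ell(\epsilon\varphi_k(x_{1j})/\sigma_j)\Big\}\ge1-e^{-c_0^2/3}.$$
Summing over $k$ gives a Bayes risk of at least $cK$. The proof of Theorem 3 is complete.

**Proof of Theorem 4.** (i) For $r\ge3$, apply Theorem 2 with the single space $\mathcal S$. For $r\le2$, identify the range of $\Pi$ with $\mathbb R^r$. Put $\zeta_j=e_j/\sigma_j$ and $u_j=\{\mu_j(g)-\mu_j(f)\}/\sigma_j$. Then $T(g,f)=\sum_j\tau(\zeta_j,u_j)$ and $L_\sigma(g)=D(u)$.

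*The case $r=2$.* Let $\xi_j(v)=-\tau(\zeta_j,v)1\{|\zeta_j|^2>p/J\}$. By Lemma 1(i), the hypotheses of Lemma 2 hold with absolute $A$ and with $\Lambda=C\log(eJ/p)$, because
$$E\big[|\zeta_j|^{-2};\ |\zeta_j|^2>p/J\big]=\int_{p/J}^\infty\frac{e^{-s/2}}{2s}\,ds\le C\log(eJ/p).$$
The number $N_0$ of genes with $|\zeta_j|^2\le p/J$ has mean at most $p/2$. Lemmas 1(iii) and 2 give, with probability at least $1-e^{-t}$,
$$T(g,f)\ge cD(u)-C\Lambda(p+t)-N_0-p/2\qquad\text{for all }g\in\mathcal S .$$
Apply (10) and integrate over $t$.

*The case $r=1$.* Put $P=p\log(eJ/p)\le J$ and $\vartheta=(P/J)^{1/4}$. In (4), replace each summand $\tau$ by $\tau+\vartheta\operatorname{sign}\tau$. The resulting statistic $T_1$ is still antisymmetric, and we use it in (5).

Let $D_1(u)=\sum_j\min(1,|u_j|)$. With $\Phi$ the standard normal distribution function,
$$E\operatorname{sign}\tau(\zeta_j,v)=2\Phi(|v|/2)-1\ge c\min(1,|v|).$$
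Lemma 1(i) gives $E\tau(\zeta_j,v)^2\le9E\{v^2/(\zeta_j^2+v^2)\}\le C\min(1,|v|)$. Hence
$$ET_1(g,f)\ge c\{D(u)+\vartheta D_1(u)\},$$
and the second moments of the summands add up to at most $v(u)=C\{D_1(u)+\vartheta^2J\}$.

Write $u_j=A_j\theta$. Whether a summand exceeds a given level is determined by the sign of a quadratic polynomial in $\theta$. By Warren's (1968) bound, $N\ge p$ such polynomials have at most $(CN/p)^p$ sign patterns. As functions of $(A_j,\zeta_j)$, the summands therefore form a bounded VC-subgraph class of dimension at most $Cp$.

For such a class and independent observations, the centered sums whose second moments total at most $v\le J$ have expected absolute supremum at most
$$C\big[\{vp\log(eJ/v)\}^{1/2}+p\log(eJ/v)\big];$$
see Baraud and Chen (2024). We apply this to the summands divided by two, at dyadic values of $v$ between $P$ and $J$, and combine it with (7). With probability at least $1-e^{-t}$,
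$$|T_1(g,f)-ET_1(g,f)|\le C\{v(u)(P+t)\}^{1/2}+C(P+t)\qquad\text{for all }g\in\mathcal S .$$
Formally, we first use a countable set that is dense in every subspace on which a given set of the $u_j$ vanishes. Almost surely no $u$ has $u_j=2\zeta_j$ for more than $p$ genes, so passing to all $u$ costs at most $2p$.

The term containing $D_1(u)$ is absorbed by the mean, since $C\{D_1(P+t)\}^{1/2}\le c\vartheta D_1+C'(P+t)/\vartheta$. Thus
$$T_1(g,f)\ge cD(u)-C\big[(P+t)/\vartheta+\vartheta\{J(P+t)\}^{1/2}\big].$$
Now (10) and integration over $t$ give a risk of at most $CP^{3/4}J^{1/4}$.

(ii) Let $N=\lfloor J/K\rfloor$ and select $N$ genes in each interval. Let $G$ be a finitely supported distribution on $[1,\infty)$. Denote by $p_G$ the density of $\sigma\zeta$, where $\sigma\sim G$ is independent of the standard normal vector $\zeta\in\mathbb R^r$. Put
$$I(G)=\int|\nabla p_G|^2/p_G,\qquad\epsilon^2=\min[1,\{NI(G)\}^{-1}].$$

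We use the following prior. The selected genes have independent $\sigma_j\sim G$. All other genes have a very large standard deviation $\bar\sigma$, exceeding the support of $G$. The curves are $f_1=\Pi_{11}^{-1/2}\sum_k\theta_k1_{I_k}$ and $f_2=\dots=f_n=0$, with $\theta_k$ independent and uniform on $\{0,\epsilon\}$. Thus $\mu_j(f)=\theta_kv$ when $x_{1j}\in I_k$, for a fixed unit vector $v$.

Given these quantities, draw the gene effects independently so that
$$Z\beta_j\sim N\big(-(I_n-\Pi)f(\mathbf x_j),\ (\bar\sigma^2-\sigma_j^2)(I_n-\Pi)\big).$$
The vectors $(I_n-\Pi)\mathbf y_j$ are then independent of $(\theta,\sigma,Y_1,\dots,Y_J)$ and can be ignored.

Fix a selected gene $j$ in interval $k$. Condition on $\sigma_j$ and on the coefficients other than $\theta_k$, and compare $\theta_k=0$ with $\theta_k=\epsilon$. Each of the other $N-1$ selected genes in this interval contributes a squared Hellinger distance
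$$\int\{p_G(y)^{1/2}-p_G(y-\epsilon v)^{1/2}\}^2dy\le\epsilon^2I(G)/4\le1/(4N).$$
For large $\bar\sigma$, the two laws of all genes other than $j$ are therefore within total variation distance $1/2$. The same holds for gene $j$, since $\epsilon\le1\le\sigma_j$. The overlap in (13) is thus at least $1/4$.

The two losses for gene $j$ sum to at least $\epsilon^2/(2\sigma_j^2)$. Its conditional Bayes risk is therefore at least $\epsilon^2/(16\sigma_j^2)$. Summing over the selected genes gives
$$\mathcal R\ge\frac K{16}\,N\,E_G(\sigma^{-2})\,\min[1,\{NI(G)\}^{-1}]. \tag{14}$$
It remains to choose $G$.

*The case $r\ge3$.* The point mass at one has $I(G)=r$, so $\mathcal R\ge K/(16r)$.

*The case $r=1$.* Put mass $w=N^{-3/4}/2$ at $1$ and the rest at $s=N^{1/2}$. Let $\phi_s$ be the $N(0,s^2)$ density. Then $p_G\ge\phi_s/2\ge\phi_1/(2s)$, so
$$I(G)\le4w^2s+4/s^2\le5/N .$$
Also $NE_G(\sigma^{-2})\ge N^{1/4}/2$. By (14), $\mathcal R\ge cKN^{1/4}$.

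*The case $r=2$.* Let $m=\lfloor\log_4N\rfloor$ and $a_k=m+1-k$ for $0\le k\le m$. Put mass $4^ka_k/B$ at $2^k$, where $B=\sum_k4^ka_k\asymp N$. Then $NE_G(\sigma^{-2})\ge c(m+1)^2$, and
$$p_G(y)=\frac1{2\pi B}\sum_ka_k\psi_k(y),\qquad\psi_k(y)=\exp\{-|y|^2/(2\cdot4^k)\}.$$
The functions $\psi_k$ increase with $k$, and $\sum_{l\ge k}a_l\ge a_k^2/2$. Hence $p_G\ge a_k^2\psi_k/(4\pi B)$ for every $k$. It follows that
$$\frac{|\nabla p_G|}{p_G^{1/2}}\le(\pi B)^{-1/2}\sum_k\chi_k,\qquad\chi_k(y)=4^{-k}|y|\psi_k(y)^{1/2}.$$
Direct integration gives $\int\chi_k\chi_l\le16\pi\,4^{-|k-l|}$. Thus $NI(G)\le C(m+1)$, and (14) yields
$$\mathcal R\ge cK(m+1)\ge c'K\log(eJ/K).$$
The proof of Theorem 4 is complete.
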